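\documentclass[twoside]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\re}{\operatorname{Re}}

\title{The Central Limit Theorem for Financial Experiments:\\ A Proof by Mellin Transforms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\small\noindent\textbf{Summary}\\
Janssen and Tietje proved a central limit theorem for discrete time financial models. The returns are independent rescaled copies of one centred, square integrable variable which is bounded from below. Interest rates and volatilities are deterministic, bounded and suitably convergent, and the volatilities stay away from zero. Then the finite dimensional distributions of the discounted price converge to those of a Black-Scholes type model, both under a specified martingale measure and under its reweighting by the price. This note gives a short proof under the same assumptions. The one step martingale density is an affine function of the price, so that a single Taylor expansion yields the Mellin transform of the price on the strip $0\le\re z\le1$. The two edges of the strip give the two assertions. Local asymptotic normality, contiguity and LeCam's lemmas are not needed.

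\medskip\noindent\textbf{R\'esum\'e}\\
Nous donnons une preuve courte du th\'eor\`eme central limite de Janssen et Tietje pour les exp\'eriences financi\`eres, sous les m\^emes hypoth\`eses: rendements ind\'ependants de m\^eme forme, minor\'es et de carr\'e int\'egrable, taux et volatilit\'es d\'eterministes, born\'es et convergents, volatilit\'es uniform\'ement positives. Un seul d\'eveloppement de Taylor de la transform\'ee de Mellin donne la convergence des lois fini-dimensionnelles sous les deux probabilit\'es de l'exp\'erience.\par}

{\renewcommand{\thefootnote}{}\footnotetext{AMS subject classification: Primary: 60F05; Secondary: 62B15, 91G20}}

\section{Introduction}\label{section1}

This note is concerned with the passage from discrete to continuous time in the likelihood approach to finance of Janssen and Tietje \cite{JT}. In that approach a positive discounted price $X$ with $X_0=1$ and a martingale measure $Q$ are regarded as a statistical experiment $\{Q_1,Q\}$, where $dQ_1/dQ=X_T$. Their paper leads up to a central limit theorem for such experiments with independent returns, \cite[Theorem 6.4]{JT}, which is restated with its assumptions as Theorem \ref{clt} below. (Numbers refer to the arXiv version.)

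The original proof first verifies the $L_2$-differentiability of a path of distributions by H\'ajek's criterion. It then applies LeCam's second lemma twice, the second time along subsequences, and establishes joint asymptotic normality of the two expansions. LeCam's third lemma transfers the result to the martingale measure, and one more change of measure reaches $Q_1$. Two observations replace these steps.
\begin{itemize}
\item In one period the density of the martingale measure is an affine function of the price. Hence its effect on the Mellin transform of the price is a shift of the exponent by one. The exponents which occur have real part at most two, and this is the moment that is assumed.
\item The Mellin transform $z\mapsto E_Q(X_T^z)$ is the characteristic function of $\log X_T$ under $Q$ on the line $\re z=0$, and under $Q_1$ on the line $\re z=1$. Hence one computation serves both measures.
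\end{itemize}
The only limit theorems that remain are dominated convergence and L\'evy's continuity theorem. No result of \cite{JT} is used.

We briefly describe earlier work and the origin of the tools. The binomial case is due to Cox, Ross and Rubinstein \cite{CRR}. F\"ollmer and Schied \cite[Section 5.7]{FS} expand the logarithm and apply a central limit theorem directly under the martingale measure. They assume bounded returns, whereas here the returns may have infinite variance under that measure, see Example \ref{ex}. Majumdar, Mariano, Peng and Sisti \cite{MMPS} also derive the Black-Scholes formula from a central limit theorem. Hubalek and Schachermayer \cite{HS} relate the convergence of option prices to contiguity, and Yatracos \cite{Y} obtains normal limits for log prices from LeCam's theory. A functional limit theorem for a different model with bounded tangents is given by Janssen and Tietje \cite{JT2}.

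The second observation above is classical, and so is the use of Mellin (or Hellinger) transforms for product experiments. We refer to LeCam \cite{LC} and Strasser \cite{S}, and for filtered experiments to Jacod \cite{J} and Mordecki \cite{M}. In option pricing the same shift of the exponent is used by Gerber and Shiu \cite{GS} and by Bakshi and Madan \cite{BM}. The contribution of this note is to combine it with the first observation, formula \eqref{shift} below, into a direct proof. The theorem itself belongs to Janssen and Tietje.

Section \ref{section2} computes the Mellin transform of a one step model. Section \ref{section3} states the central limit theorem and proves it by multiplying these transforms. As an application, section \ref{section4} derives the limit price of the European call.

\section{Mellin transforms of one step models}\label{section2}

In this section we study a single trading period, which contains the only estimate of the paper. Throughout, $(\Omega,\mathcal A,P_0)$ is a probability space and $g$ is a measurable function with
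\begin{equation}\label{tangent}
\int g\,dP_0=0,\qquad \int g^2\,dP_0=1,\qquad g>-C
\end{equation}
for a constant $C>0$. For $0\le\vartheta\le 1/C$ let $P_\vartheta$ be the probability measure with $P_0$-density $1+\vartheta g$. Complex powers of $x>0$ are defined by $x^z=e^{z\log x}$.

Let the asset have return $sg$ with volatility $s>0$, and write the interest for the period as $\lambda s^2$. Here $\lambda$ ranges over a fixed interval $[0,L]$, and $s$ is so small that $s\max(1,L)\le 1/(2C)$. The discounted price at the end of the period is
\[
Z=\frac{1+sg}{1+\lambda s^2}>0 .
\]
By \eqref{tangent} we have $\int(1+sg)(1+\lambda sg)\,dP_0=1+\lambda s^2$. Thus $\int Z\,dP_{\lambda s}=1$, that is, $P_{\lambda s}$ is a martingale measure.

\begin{lemma}\label{onestep}
Assume \eqref{tangent} and fix $z\in\mathbb C$ with $0\le\re z\le1$. As $s\downarrow0$, uniformly in $\lambda\in[0,L]$,
\[
\int Z^z\,dP_{\lambda s}=\exp\Big(\frac{z(z-1)}2\,s^2+o(s^2)\Big).
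\]
\end{lemma}

\begin{proof}
For $0\le\re w\le2$ put $m_w(s)=\int(1+sg)^w\,dP_0$. Taylor's formula and $\int g\,dP_0=0$ give
\[
m_w(s)=1+w(w-1)s^2\int\!\!\int_0^1(1-y)\,g^2\,(1+ysg)^{w-2}\,dy\,dP_0 .
\]
Since $1+ysg\ge1/2$ and $-2\le\re w-2\le0$, the integrand is bounded in modulus by $4g^2$. By dominated convergence the double integral tends to $1/2$, so that
\begin{equation}\label{taylor}
m_w(s)=1+\frac{w(w-1)}2\,s^2+o(s^2).
\end{equation}
The density of $P_{\lambda s}$ is $1+\lambda sg=(1-\lambda)+\lambda(1+sg)$. Therefore
\begin{equation}\label{shift}
\int(1+sg)^z\,dP_{\lambda s}=(1-\lambda)\,m_z(s)+\lambda\,m_{z+1}(s).
\end{equation}
By \eqref{taylor} for $w=z$ and $w=z+1$ this equals
\[
1+\frac{z(z-1)}2\,s^2+\lambda zs^2+o(s^2),
\]
uniformly in $\lambda$, because $\lambda$ enters \eqref{shift} only through bounded coefficients. Multiplication by $(1+\lambda s^2)^{-z}=1-\lambda zs^2+O(s^4)$ cancels the term $\lambda zs^2$. It remains to use $1+x=\exp(x+O(|x|^2))$ as $x\to0$.
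\end{proof}

\begin{example}\label{ex}
(a) (Cox-Ross-Rubinstein model) For $a,b>0$ let $\Omega=\{0,1\}$, $P_0(\{1\})=b/(a+b)$, $g(1)=\sqrt{a/b}$ and $g(0)=-\sqrt{b/a}$. Then \eqref{tangent} holds, and $P_{\lambda s}$ is the unique martingale measure.

(b) (Heavy tails) Let $\Omega=[1,\infty)$, $P_0((x,\infty))=x^{-3}$ and $g(x)=(2x-3)/\sqrt3$. Again \eqref{tangent} holds, but $\int g^3\,dP_0=\infty$. For $\lambda>0$ it follows that $\int Z^2\,dP_{\lambda s}=\infty$. The returns have infinite variance under the martingale measure, and Lemma \ref{onestep} still applies.
\end{example}

\section{Approximation of Black-Scholes type models}\label{section3}

We now join $N$ periods of length $T/N$, where $T>0$ is fixed, and let $N\to\infty$. Put $n(t)=\lfloor Nt/T\rfloor$. The interest rates $\rho_{j,N}$ and volatilities $\sigma_{j,N}$, $1\le j\le N$, are deterministic and satisfy the assumptions of \cite{JT}.

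\smallskip
\textit{(B1)} We have $0\le\rho_{j,N}\le R<\infty$. There is a square integrable $r:[0,T]\to[0,\infty)$ such that the bond prices satisfy
\[
B_{t,N}:=\prod_{j\le n(t)}\Big(1+\frac{\rho_{j,N}T}N\Big)\longrightarrow\exp\Big(\int_0^tr(u)\,du\Big),\qquad t\in[0,T].
\]

\textit{(B2)} The function $g$ satisfies \eqref{tangent}, and $0<\delta\le\sigma_{j,N}\le K<\infty$. The step functions $\sigma_N$ with value $\sigma_{j,N}$ on $((j-1)T/N,\,jT/N]$ converge in $L_2[0,T]$ to a function $\sigma$.

\smallskip
The $j$-th period is the model of section \ref{section2} with parameters
\begin{equation}\label{parameters}
s_{j,N}=\sigma_{j,N}\sqrt{T/N}\le K\sqrt{T/N},\qquad
\lambda_{j,N}=\frac{\rho_{j,N}}{\sigma_{j,N}^2}\le L:=\frac R{\delta^2}.
\end{equation}
For large $N$ we may thus define on $\Omega^N$ the factors and the discounted price
\[
Z_{j,N}(x)=\frac{1+s_{j,N}\,g(x_j)}{1+\rho_{j,N}T/N},\qquad X_{t,N}=\prod_{j\le n(t)}Z_{j,N}.
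\]
The financial experiment $\{Q_{1,N},Q_N\}$ is given by
\[
Q_N=\bigotimes_{j=1}^NP_{\lambda_{j,N}s_{j,N}},\qquad \frac{dQ_{1,N}}{dQ_N}=X_{T,N}.
\]
Under $Q_N$ the $Z_{j,N}$ are independent with mean one, so $Q_N$ is a martingale measure and $Q_{1,N}$ is a probability measure. Since $\lambda_{j,N}s_{j,N}=(\rho_{j,N}/\sigma_{j,N})\sqrt{T/N}$, these are the two product measures of \cite{JT}.

The limit model has volatility $\sigma$ and interest rate $r$. Its discounted price and its second measure are
\begin{equation}\label{limit}
X_t=\exp\Big(\int_0^t\sigma\,d\bar W-\frac12\int_0^t\sigma(u)^2\,du\Big),\qquad \frac{dQ_1}{dQ}=X_T,
\end{equation}
where $\bar W$ is a Brownian motion under the martingale measure $Q$. With $W_t=\bar W_t+\int_0^t r(u)/\sigma(u)\,du$ one may equally write $\log X_t=\int_0^t\sigma\,dW-\int_0^t(r+\sigma^2/2)\,du$. In \cite{JT} the objects $X_t$, $Q$ and $Q_1$ are denoted by $dQ_{1,t}/dQ_t$, $Q_T$ and $Q_{1,T}$.

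\begin{theorem}[Janssen and Tietje]\label{clt}
Under (B1) and (B2) we have
\begin{align*}
\mathcal L\big((X_{t,N})_{t\in[0,T]}\,\big|\,Q_N\big)&\longrightarrow\mathcal L\big((X_t)_{t\in[0,T]}\,\big|\,Q\big),\\
\mathcal L\big((X_{t,N})_{t\in[0,T]}\,\big|\,Q_{1,N}\big)&\longrightarrow\mathcal L\big((X_t)_{t\in[0,T]}\,\big|\,Q_1\big)
\end{align*}
as $N\to\infty$, in the sense of weak convergence of all finite dimensional marginal distributions.
\end{theorem}

\begin{remark}
The proof uses L\'evy's continuity theorem in the following form: probability measures on $\mathbb R^m$ converge weakly to a probability measure $\mu$ if their characteristic functions converge pointwise to that of $\mu$. Of \textit{(B1)} it uses only the bounds on $\rho_{j,N}$. The convergence of the bond enters in section \ref{section4}.
\end{remark}

\begin{proof}[Proof of Theorem \ref{clt}]
Fix $0=t_0<t_1<\dots<t_m=T$. Every finite set of times is contained in such a partition. For $1\le k\le m$ put
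\[
D_{k,N}=\frac{X_{t_k,N}}{X_{t_{k-1},N}},\qquad D_k=\frac{X_{t_k}}{X_{t_{k-1}}},\qquad v_k=\int_{t_{k-1}}^{t_k}\sigma(u)^2\,du .
\]
Then $D_{k,N}$ is the product of the $Z_{j,N}$ with $n(t_{k-1})<j\le n(t_k)$. As $\sigma_N^2\to\sigma^2$ in $L_1[0,T]$ and $n(t)T/N\to t$,
\[
v_{k,N}:=\sum_{n(t_{k-1})<j\le n(t_k)}s_{j,N}^2=\int_{n(t_{k-1})T/N}^{n(t_k)T/N}\sigma_N(u)^2\,du\longrightarrow v_k .
\]

Fix $z_1,\dots,z_m$ in the strip $0\le\re z\le1$. By \eqref{parameters}, Lemma \ref{onestep} applies to each of the $N$ periods with an error $o(1/N)$ which is uniform in $j$. Independence under $Q_N$ gives
\[
E_{Q_N}\Big(\prod_{k=1}^mD_{k,N}^{z_k}\Big)=\exp\Big(\sum_{k=1}^m\frac{z_k(z_k-1)}2\,v_{k,N}+o(1)\Big).
\]
Under $Q$ the variables $\log D_k$ are independent with laws $N(-v_k/2,v_k)$ by \eqref{limit}, and so $E_Q(D_k^{z})=\exp(z(z-1)v_k/2)$. Consequently
\begin{equation}\label{mellin}
E_{Q_N}\Big(\prod_{k=1}^mD_{k,N}^{z_k}\Big)\longrightarrow E_Q\Big(\prod_{k=1}^mD_k^{z_k}\Big).
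\end{equation}

Let $\xi\in\mathbb R^m$. For $z_k=i\xi_k$ the two sides of \eqref{mellin} are the characteristic functions of $(\log D_{k,N})_{k\le m}$ under $Q_N$ and of $(\log D_k)_{k\le m}$ under $Q$. For $z_k=1+i\xi_k$ they are the characteristic functions of the same vectors under $Q_{1,N}$ and $Q_1$, because
\[
\prod_{k=1}^mD_{k,N}=\frac{dQ_{1,N}}{dQ_N},\qquad \prod_{k=1}^mD_k=\frac{dQ_1}{dQ}.
\]
In both cases L\'evy's theorem gives weak convergence. The prices at $t_0,\dots,t_m$ are the exponentials of the partial sums of these vectors. This is a continuous map, and the theorem follows.
\end{proof}

\section{Limit prices of European calls}\label{section4}

The two assertions of Theorem \ref{clt} correspond to the two terms of the Black-Scholes formula. We show this by the decomposition of the call price used in \cite[Example 3.3]{JT}. For constant coefficients the result is \cite[Corollary 6.9]{JT}.

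\begin{corollary}
Assume (B1) and (B2). For an initial price $S_0>0$ and a strike $\kappa>0$ let $S_{T,N}=S_0B_{T,N}X_{T,N}$ and $p_N=B_{T,N}^{-1}E_{Q_N}\big((S_{T,N}-\kappa)^+\big)$. Put
\[
v=\int_0^T\sigma(u)^2\,du,\qquad B=\exp\Big(\int_0^Tr(u)\,du\Big),\qquad c=\log\frac{\kappa}{S_0B}.
\]
Then, with $\Phi$ the standard normal distribution function,
\[
p_N\longrightarrow S_0\,\Phi\Big(\frac{-c+v/2}{\sqrt v}\Big)-\frac\kappa B\,\Phi\Big(\frac{-c-v/2}{\sqrt v}\Big).
\]
\end{corollary}

\begin{proof}
Let $c_N=\log(\kappa/(S_0B_{T,N}))$, so that $c_N\to c$ by \textit{(B1)}. The definition of $Q_{1,N}$ gives
\[
p_N=S_0\,Q_{1,N}(\log X_{T,N}>c_N)-\frac{\kappa}{B_{T,N}}\,Q_N(\log X_{T,N}>c_N).
\]
Evaluating $E_Q(X_T^z)=\exp(z(z-1)v/2)$ at $z=1+i\xi$ and $z=i\xi$ shows that $\log X_T$ has law $N(v/2,v)$ under $Q_1$ and $N(-v/2,v)$ under $Q$. Both laws are continuous since $v\ge\delta^2T>0$. Theorem \ref{clt} and Slutsky's lemma now give the limits of the two probabilities.
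\end{proof}

\begin{thebibliography}{99}
\bibitem{BM} G. Bakshi and D. Madan. Spanning and derivative-security valuation. \emph{J. Financial Economics}, 55:205--238, 2000.
\bibitem{CRR} J. C. Cox, S. A. Ross and M. Rubinstein. Option pricing: a simplified approach. \emph{J. Financial Economics}, 7:229--263, 1979.
\bibitem{FS} H. F\"ollmer and A. Schied. \emph{Stochastic Finance: An Introduction in Discrete Time}. 2nd edition, de Gruyter, 2004.
\bibitem{GS} H. U. Gerber and E. S. W. Shiu. Option pricing by Esscher transforms. \emph{Transactions of the Society of Actuaries}, 46, 1994.
\bibitem{HS} F. Hubalek and W. Schachermayer. When does convergence of asset price processes imply convergence of option prices? \emph{Mathematical Finance}, 8:385--403, 1998.
\bibitem{J} J. Jacod. Convergence of filtered statistical models and Hellinger processes. \emph{Stochastic Process. Appl.}, 32:47--68, 1989.
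\bibitem{JT} A. Janssen and M. Tietje. Applications of the likelihood theory in finance: modelling and pricing. \emph{International Statistical Review}, 81:107--133, 2013. arXiv:1204.4611.
\bibitem{JT2} A. Janssen and M. Tietje. Statistical likelihood methods in finance. arXiv:1310.4400, 2013.
\bibitem{LC} L. LeCam. \emph{Asymptotic Methods in Statistical Decision Theory}. Springer, 1986.
\bibitem{MMPS} R. Majumdar, P. Mariano, L. Peng and A. Sisti. A derivation of the Black-Scholes option pricing model using a central limit theorem argument. arXiv:1804.03290, 2018.
\bibitem{M} E. Mordecki. Convergence of binary statistical experiments and Hellinger processes. \emph{Russian Math. Surveys}, 47(6):226--227, 1992.
\bibitem{S} H. Strasser. \emph{Mathematical Theory of Statistics}. de Gruyter, 1985.
\bibitem{Y} Y. G. Yatracos. A new method to obtain risk neutral probability, without stochastic calculus and price modeling, confirms the universal validity of Black-Scholes-Merton formula and volatility's role. arXiv:1304.4929, 2013.
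\end{thebibliography}

\end{document}
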